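# Sharp Rates and a Rank Dichotomy for a Second-order plus First-order Primal-dual Inclusion with Subexponential Time Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the convergence rates of Sun, Zheng and Teo for "smooth + nonsmooth" separable convex optimization can be improved. We keep their assumptions on the damping and on the Tikhonov term, and consider time scalings $\beta$ whose logarithmic derivative decreases to zero. Let $\tau$ be a primitive of $\beta$. Along every strong solution, the primal-dual gap, the objective function error and the feasibility measure are $o(1/\sqrt{\beta\tau})$. In Hilbert spaces this rate is optimal for all three quantities. In finite dimensions, with a strongly convex smooth block and linearly independent constraints $Ax+By=b$, there is a dichotomy. If $A$ is surjective or $B$ is injective, all three quantities are $o(1/\tau)$. Otherwise, for a Baire-generic coercive convex second block, any prescribed improvement of $o(1/\sqrt{\beta\tau})$ fails for the feasibility measure and for the objective function error. This happens already with two variables and one constraint.

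## 1 Introduction

Let $\mathcal X,\mathcal Y,\mathcal Z$ be real Hilbert spaces, let $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$ be bounded linear operators, and let $b\in\mathcal Z$. We consider the problem
$$\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \Phi(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$
where $f$ is convex and continuously differentiable, and $g$ is proper, convex and lower semicontinuous.

He et al. [8] and Attouch et al. [1] approach (1) by systems with inertia in all variables. He et al. [10] use inertia only in the primal variable, with constant damping and time scaling. Sun, Zheng and Teo [16] extend the latter system to (1), add a Tikhonov term, and obtain the inclusion
$$\begin{cases}\ddot x+\gamma\dot x+\beta(t)\big(\nabla f(x)+A^\top\lambda+A^\top(Ax+By-b)+\epsilon(t)x\big)=0,\\ \ddot y+\gamma\dot y+\beta(t)\big(\partial g(y)+B^\top\lambda+B^\top(Ax+By-b)+\epsilon(t)y\big)\ni0,\\ \dot\lambda=\beta(t)\big(A(x+\delta\dot x)+B(y+\delta\dot y)-b\big).\end{cases}\tag{2}$$
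Under $\gamma\delta>1$, $0\le\dot\beta\le\beta/\delta$ and $\int\beta\epsilon<\infty$, their Theorems 4.1 and 4.3 give the rate $\mathcal O(1/\beta)$ for the primal-dual gap. For the objective function error and the feasibility measure they give $\mathcal O(1/\sqrt\beta)$.

For related systems, Boţ and Nguyen [2] and He et al. [9] show that the last two quantities decay as fast as the bound on the gap. Applied to (2), the argument of [9] gives $\mathcal O(1/\beta)$. More recently, He et al. [11] and Li and Xiao [15] obtain little-$o$ rates for other inertial primal-dual systems, and Li et al. [14] derive algorithms for nonsmooth separable problems from a mixed-order system. We know of no earlier pointwise estimate for (2) that gains an explicit unbounded factor over $1/\beta$ for general convex objectives, and of no lower bound for subexponential $\beta$.

The closest sharp results concern Douglas–Rachford splitting and ADMM. He and Yuan [7] and Davis and Yin [4] derive nonergodic rates from the monotonicity of the fixed-point residual. In [4], optimality is shown with infinitely many planar rotations through small angles. Faster rates under regularity and rank conditions are given in [5, 6]. These works suggest the form of our results, but two obstacles separate them from (2). The speed of an inertial trajectory is not monotone, and a fixed finite-dimensional space has no room for infinitely many independent rotations.

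Put
$$\tau(t):=\delta\beta(t_0)+\int_{t_0}^t\beta(s)\,ds .$$
We work under hypothesis (H) of Section 2, which adds to the assumptions of [16] that $\dot\beta/\beta$ decreases to zero. Our contributions are the following.

(i) Along every strong solution, the gap, the objective function error and the feasibility measure are $o(1/\sqrt{\beta\tau})$ (Theorem 4.1).

(ii) All three are $o(1/\tau)$ if $\nabla f$ is Lipschitz continuous and $A$ is surjective. The same holds if $f$ is strongly convex and $B$ is bounded below (Theorem 4.2). No regularity of $g$ is needed.

(iii) Let the spaces be finite-dimensional, let $[A\ B]$ be surjective, and let $f$ be strongly convex with Lipschitz gradient. If both rank conditions in (ii) fail, then for generic $g$ the rate in (i) cannot be improved for the feasibility measure or the objective function error (Theorem 5.1).

(iv) In infinite dimensions, the rate in (i) is also optimal for the gap, even for smooth objectives (Theorem 5.2).

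For $\beta(t)=t^m$, the feasibility bound of [16] is $\mathcal O(t^{-m/2})$ and the known technique gives $\mathcal O(t^{-m})$. The optimal general rate is $o(t^{-m-1/2})$, and under the conditions in (ii) the rate is $o(t^{-m-1})$.

Section 2 contains notation and basic estimates. Section 3 treats existence and compactness of trajectories in finite dimensions. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Preliminaries

We write $z=(x,y)$, $Kz=Ax+By$, and
$$\mathcal L(z,\lambda)=\Phi(z)+\langle\lambda,Kz-b\rangle+\tfrac12\|Kz-b\|^2 .$$
We assume that the set $\Omega$ of saddle points is nonempty. A *solution* of (2) always means a strong one: $z\in W^{2,2}_{loc}([t_0,\infty))$, $\lambda\in C^1$, and (2) holds almost everywhere. The following hypothesis is in force throughout.

**(H)** The constants $\gamma,\delta>0$ satisfy $\gamma\delta>1$. The function $\beta>0$ is $C^1$, and $\theta:=\dot\beta/\beta$ is nonincreasing, with $\theta(t_0)<1/\delta$ and $\theta(t)\to0$. The function $\epsilon\ge0$ is $C^1$ and nonincreasing, and $\int_{t_0}^\infty\beta\epsilon<\infty$.

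Examples are $\beta=t^m$ with $m\ge0$ and $\beta=\exp(t^s)$ with $0<s<1$, for large $t_0$. Integrals without limits are taken over $[t_0,\infty)$.

Set $\ell:=\tau/\beta$. Since $\theta$ is nonincreasing, $\theta(t)\tau(t)\le\beta(t_0)+\int_{t_0}^t\dot\beta=\beta(t)$. Together with $\theta\to0$, this gives
$$0\le\theta\le1/\ell,\qquad\dot\ell=1-\theta\ell\in[0,1],\qquad\delta\le\ell(t)\to\infty,\qquad\int\frac1\ell=\infty.\tag{3}$$
Integration by parts, followed by $\tau(t)\epsilon(t)\le\int_t^\infty\tau|\dot\epsilon|$, gives
$$\int\tau|\dot\epsilon|<\infty,\qquad\ell\beta\epsilon=\tau\epsilon\to0.\tag{4}$$

Fix $\nu:=(\gamma+1/\delta)/2$, so that $1/\delta<\nu<\gamma$. For a locally integrable function $X$, define
$$\overline X(t):=\nu\int_{t_0}^te^{-\nu(t-s)}X(s)\,ds.$$
Then $\frac d{dt}\overline X=\nu(X-\overline X)$ and $\|\overline X\|^2\le\overline{\|X\|^2}$. If $X$ is locally absolutely continuous, then
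$$\overline{\dot X}=\nu(X-\overline X)-\nu e^{-\nu(t-t_0)}X(t_0).\tag{5}$$
By (3), $\ell(t)\le\ell(s)(1+(t-s)/\delta)$ for $s\le t$. Hence, for $\varphi\ge0$ and $j=0,1,2$,
$$\int\ell^j\,\overline\varphi\le C\int\ell^j\varphi,\qquad\overline{\ell^{-j}}\le C\ell^{-j}.\tag{6}$$

Fix $(z^*,\lambda^*)\in\Omega$ and let $F(z):=\mathcal L(z,\lambda^*)-\mathcal L(z^*,\lambda^*)$ be the primal-dual gap. Along a solution we write $F=F(z(t))$ and
$$v=\dot z,\quad r=Kz-b,\quad q=\beta r,\quad\mu=\lambda-\lambda^*,\quad w=\mu-\delta q,\quad S=\|v\|^2+\|q\|^2.$$
The saddle point property gives
$$\Phi(z)-\Phi(z^*)=\big(F-\tfrac12\|r\|^2\big)-\langle\lambda^*,r\rangle,\qquad0\le F-\tfrac12\|r\|^2\le F.\tag{7}$$
There is a selection $p(t)\in\partial F(z(t))$ in $L^2_{loc}$ for which (2) reads
$$\dot v+\gamma v+\beta(p+K^\top\mu+\epsilon z)=0,\qquad\dot w=(1-\delta\theta)q.\tag{8}$$
Note also that $\beta Kv=\dot q-\theta q$. We use the chain rule [3, Lemme 3.3]: if $z\in W^{1,2}_{loc}$ and $p\in L^2_{loc}$ is a selection of $\partial F(z)$, then $F\circ z$ is locally absolutely continuous with derivative $\langle p,\dot z\rangle$.

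The energy function of [16] is
$$E=\beta F+\frac{\beta\epsilon}2\|z\|^2+\frac12\Big\|\frac{z-z^*}\delta+v\Big\|^2+\frac{\gamma\delta-1}{2\delta^2}\|z-z^*\|^2+\frac1{2\delta}\|\mu\|^2.$$
Up to and including Theorem 4.1, constants $C$ depend only on $\gamma,\delta,\beta,\epsilon$ and an upper bound for $E(t_0)+\|z^*\|$. This uniformity is needed in Section 5. The first lemma restates the estimates of [16], and the argument of [9], for the inclusion.

**Lemma 2.1.** *Every solution satisfies*
$$\dot E+\Big(\frac1\delta-\theta\Big)\beta F+\Big(\gamma-\frac1\delta\Big)\|v\|^2\le\frac{\beta\epsilon}{2\delta}\|z^*\|^2.\tag{9}$$
*Moreover, $z,v,\mu,w,q$ and $\beta F$ are bounded by $C$, and $\int(\beta F+\|v\|^2)\le C$.*

*Proof.* By (8) and the chain rule,
$$\dot E=\dot\beta F+\tfrac12(\dot\beta\epsilon+\beta\dot\epsilon)\|z\|^2-(\gamma-1/\delta)\|v\|^2-\frac\beta\delta\langle p+\epsilon z,z-z^*\rangle.$$
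The inequalities $\langle p,z-z^*\rangle\ge F$ and $2\langle z,z-z^*\rangle\ge\|z\|^2-\|z^*\|^2$ give (9). Integrating (9) gives all the bounds except those on $w$ and $q$.

Since $\delta\dot w=(1-\delta\theta)(\mu-w)$, we have $\|w\|\le\max\{\|w(t_0)\|,\sup\|\mu\|\}$. Here $\|w(t_0)\|\le C$ because $\|r\|^2\le2F$. Finally, $q=(\mu-w)/\delta$. ∎

**Lemma 2.2.** *Let*
$$H:=\beta F+\tfrac{\beta\epsilon}2\|z\|^2+\tfrac12\|v\|^2+\tfrac\delta2\|q\|^2+\langle w,q\rangle.$$
*Then*
$$\dot H=\theta H-\Big(\gamma+\frac\theta2\Big)\|v\|^2+\Big(1-\frac{\delta\theta}2\Big)\|q\|^2+\frac{\beta\dot\epsilon}2\|z\|^2.\tag{10}$$
*Moreover, $\int S\le C$, and $\big|\int_{t_0}^tH\big|\le C$ for all $t$.*

*Proof.* The first three terms of $H$ have derivative
$$\theta\big(\beta F+\tfrac{\beta\epsilon}2\|z\|^2\big)+\tfrac{\beta\dot\epsilon}2\|z\|^2-\gamma\|v\|^2-\langle\mu,\dot q-\theta q\rangle.$$
The last two have derivative $(1-\delta\theta)\|q\|^2+\langle\mu,\dot q\rangle$. Adding these gives (10). By Lemma 2.1 and (4), the function $\dot H-\|q\|^2-\theta\langle w,q\rangle$ has $L^1$ norm at most $C$.

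We have $2\langle w,q\rangle=(1-\delta\theta)^{-1}\frac d{dt}\|w\|^2$. Both $1/(1-\delta\theta)$ and $\theta/(1-\delta\theta)$ are bounded and monotone. The second mean value theorem therefore bounds $\int_{t_0}^t\langle w,q\rangle$ and $\int_{t_0}^t\theta\langle w,q\rangle$ in absolute value by $C$. Since $|H|\le C$, we get $\int\|q\|^2\le C$. The bound on $\int_{t_0}^tH$ now follows term by term. ∎

## 3 Existence and Compactness of the Solution Trajectories

In this section the spaces are finite-dimensional, $K$ is surjective, and $f$ is strongly convex with Lipschitz gradient. The initial data $(z(t_0),\dot z(t_0),\lambda(t_0))$ are fixed.

Let $\mathcal G$ be the set of coercive convex functions $g:\mathcal Y\to\mathbb R$, with the topology of locally uniform convergence. A finite convex function is coercive exactly when its minimum on some sphere centered at $0$ exceeds its value at $0$. Thus $\mathcal G$ is open in the completely metrizable space of all finite convex functions, and is a Baire space.

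**Theorem 3.1.** *For each $g\in\mathcal G$, the set $\Omega$ is nonempty and (2) has a solution. If $g_j\to g$ in $\mathcal G$, then the optimal values converge. Moreover, any sequence of solutions for $g_j$ has a subsequence along which $(z_j,\dot z_j,\lambda_j)$ converges locally uniformly to $(z,\dot z,\lambda)$, where $(z,\lambda)$ is a solution for $g$.*

*Proof.* The function $\Phi$ is finite and coercive, so (1) has a minimizer and a multiplier. If $g_j\to g$, then the $g_j$ are uniformly coercive and their subgradients are locally uniformly bounded. Hence the minimizers are bounded and the optimal values converge. The multipliers are bounded because $K^\top$ is injective.

By Lemma 2.1, $(z_j,\dot z_j,\lambda_j)$ is uniformly bounded. By (2), so is its derivative on bounded intervals. Pass to a subsequence along which $(z_j,\dot z_j,\lambda_j)$ converges locally uniformly and the selections $\xi_j\in\partial g_j(y_j)$ converge weakly in $L^2_{loc}$ to some $\xi$. For $y'\in\mathcal Y$, integrate $g_j(y')\ge g_j(y_j)+\langle\xi_j,y'-y_j\rangle$ over an arbitrary bounded interval and let $j\to\infty$. This gives $\xi\in\partial g(y)$ almost everywhere, so the limit is a solution.

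For existence, take for $g_j$ the Moreau envelopes of $g$ with index $1/j$. For these, (2) is an ordinary differential equation that is globally Lipschitz in the state on bounded time intervals. ∎

## 4 Asymptotic Properties of the Differential Inclusion (2)

We return to general Hilbert spaces. As a substitute for monotonicity of the speed, we construct a second energy function. It contains the memory term
$$M(t):=\nu\int_{t_0}^te^{-\nu(t-s)}\beta(s)\Big(F(z(t))-F(z(s))-\langle p(s),z(t)-z(s)\rangle\Big)ds\ \ge0.$$
Averaging convexity inequalities over the past in this way is an idea from the theory of Zames–Falb multipliers [17]; see also [13].

**Proposition 4.1.** *There are locally absolutely continuous functions $G$ and $\hat q$, a function $\omega\ge0$ with $\int\ell\omega\le C$, and a time $t_*$ depending only on $\gamma,\delta,\beta$, such that*
$$G(t_0)=0,\qquad|G|\le M+C(S+\overline S),\qquad S\le CG\ \text{ on }[t_*,\infty),\tag{11}$$
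$$\|\dot{\hat q}-\nu(q-\hat q)\|\le C(S+\overline S)^{1/2}/\ell,\tag{12}$$
$$\dot G+\Delta\le C(S+\overline S)/\ell+\omega\|v\|,\tag{13}$$
*where $\Delta:=\nu M+(\gamma-\nu)\|v-\overline v\|^2+(\delta\nu-1)\|q-\hat q\|^2$.*

*Proof.* Put $\mathcal DX:=\overline\beta X-\overline{\beta X}$ and $\kappa:=\overline\beta/\beta\in[0,1]$. For locally absolutely continuous $X$,
$$\tfrac d{dt}\mathcal DX=-\nu\mathcal DX+\overline\beta\dot X,\qquad\mathcal DX(t_0)=0.\tag{14}$$
We have $\dot\kappa=\nu(1-\kappa)-\theta\kappa$, and so $1-\kappa=e^{-\nu(t-t_0)}+\overline{\theta\kappa}/\nu$. By (3) and (6), $1-\kappa+|\dot\kappa|\le C/\ell$.

Differentiating $M=\overline\beta F-\overline{\beta F}-\langle\overline{\beta p},z\rangle+\overline{\langle\beta p,z\rangle}$ gives $\dot M+\nu M=\langle\mathcal Dp,v\rangle$. By (8), this means
$$\dot M+\nu M+I_1+I_2+I_3=0,\tag{15}$$
where
$$I_1=\Big\langle\mathcal D\Big(\frac{\dot v+\gamma v}\beta\Big),v\Big\rangle,\qquad I_2=\Big\langle\frac{\mathcal D\mu}\beta,\dot q-\theta q\Big\rangle,\qquad I_3=\langle\mathcal D(\epsilon z),v\rangle.$$

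*The primal term.* By (5),
$$\mathcal D\Big(\frac{\dot v+\gamma v}\beta\Big)=\kappa\dot v+(\gamma-\nu)(v-\overline v)-\gamma(1-\kappa)v+\nu e^{-\nu(t-t_0)}v(t_0).$$
Since $\langle v-\overline v,v\rangle=\|v-\overline v\|^2+\frac1{2\nu}\frac d{dt}\|\overline v\|^2$, we get
$$I_1=\frac d{dt}\Big[\frac\kappa2\|v\|^2+\frac{\gamma-\nu}{2\nu}\|\overline v\|^2\Big]+(\gamma-\nu)\|v-\overline v\|^2+\mathcal O\Big(\frac S\ell+e^{-\nu(t-t_0)}\|v\|\Big).$$

*The dual term.* Let $\alpha:=\delta-1/\nu>0$, and define $\hat q$ by $\mathcal D\mu/\beta=\delta\kappa q-\alpha\hat q$. Using (14) and $\dot\mu=(1-\delta\theta)q+\delta\dot q$, we find
$$\alpha\dot{\hat q}=-(\nu+\theta)\alpha\hat q+\big(\delta\nu-\kappa(1-\delta\theta)\big)q,\qquad\hat q(t_0)=0.$$
Thus $\|\hat q\|\le C\,\overline{\|q\|}\le C\,\overline S^{1/2}$. Since $\delta\nu-1=\alpha\nu$, inequality (12) follows. Moreover,
$$\langle\delta\kappa q-\alpha\hat q,\dot q\rangle=\frac d{dt}\Big[\frac{\delta\kappa-\alpha}2\|q\|^2+\frac\alpha2\|q-\hat q\|^2\Big]+\alpha\langle\dot{\hat q},q-\hat q\rangle-\frac{\delta\dot\kappa}2\|q\|^2.$$
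Therefore,
$$I_2=\frac d{dt}\Big[\frac{\delta\kappa-\alpha}2\|q\|^2+\frac\alpha2\|q-\hat q\|^2\Big]+(\delta\nu-1)\|q-\hat q\|^2+\mathcal O\Big(\frac{S+\overline S}\ell\Big).$$

*The Tikhonov term.* By (14), (4), the Cauchy–Schwarz inequality and (6),
$$\|\mathcal D(\epsilon z)\|\le C\,\overline{\beta|\dot\epsilon|}+C\,\overline{\|v\|/\ell}\le C\,\overline{\beta|\dot\epsilon|}+C\,\overline S^{1/2}/\ell.$$

Now define
$$G:=M+\frac\kappa2\|v\|^2+\frac{\gamma-\nu}{2\nu}\|\overline v\|^2+\frac{\delta\kappa-\alpha}2\|q\|^2+\frac\alpha2\|q-\hat q\|^2$$
and $\omega:=C\big(e^{-\nu(t-t_0)}+\overline{\beta|\dot\epsilon|}\big)$. Then (15) gives (13), while (4) and (6) give $\int\ell\omega\le C$. The properties in (11) follow from $\kappa(t_0)=0$, $\hat q(t_0)=0$, $\kappa\to1$ and $\delta\kappa-\alpha\to1/\nu$. ∎

The next lemma transfers a rate for $S$ to the gap.

**Lemma 4.1.** *Let $h=\sqrt{\delta\ell}$ or $h=\ell$, and suppose that*
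$$m(t):=\sup_{s\ge t}\big(h\sqrt S+\tau\epsilon\big)(s)+\int_t^\infty\beta F$$
*is finite. For $t\ge t_0+\delta$, put $t'=t-h(t)/2$. Then $t'\ge t_0$, $t'\to\infty$ as $t\to\infty$, and*
$$h(t)\beta(t)F(z(t))\le C(1+m(t_0))\,m(t').$$

*Proof.* The claims on $t'$ follow from $h\le\ell\le\delta+t-t_0$. By (3), $h\ge h(t)/2$ on $[t',t]$. Write $m'=(1+m(t_0))m(t')$. Lemma 2.1, (3) and (10) give, on $[t',t]$,
$$|H-\beta F|\le\frac{Cm'}{h(t)},\qquad\dot H\le\theta H+\|q\|^2\le\frac{2\beta F}{h(t)}+\frac{Cm'}{h(t)^2}.$$
Hence $(\beta F)(t)\le(\beta F)(s)+Cm'/h(t)$ for all $s\in[t',t]$. Averaging over $s$ proves the lemma. ∎

**Theorem 4.1.** *Assume (H). For every solution of (2) and every $(z^*,\lambda^*)\in\Omega$,*
$$\|v\|+\|q\|+\beta F\le C/\sqrt\ell,\qquad\int\ell\Delta\le C.\tag{16}$$
*Moreover, as $t\to\infty$,*
$$F(z(t))+|\Phi(z(t))-\Phi(z^*)|+\|Kz(t)-b\|=o\bigg(\frac1{\sqrt{\beta(t)\tau(t)}}\bigg).$$

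*Proof.* Lemma 2.2 and (6) give $\int(S+\overline S)\le C$. Integrating (13) and using (11), we get $\int\Delta\le C$, and then $\int|G|\le C$. Next,
$$\frac d{dt}(\ell G)+\ell\Delta\le|G|+C(S+\overline S)+C\ell\omega,$$
and the right-hand side has integral at most $C$. Since $G\ge0$ on $[t_*,\infty)$, we conclude that $\ell G\le C$, that $\int\ell\Delta\le C$, and that $\ell G$ converges. The limit is zero because $G$ is integrable and $1/\ell$ is not.

By (11), and by Lemma 2.1 on $[t_0,t_*]$, we have $\ell S\le C$ and $\ell S\to0$. Lemma 4.1 with $h=\sqrt{\delta\ell}$ gives $\sqrt\ell\,\beta F\le C$ and $\sqrt\ell\,\beta F\to0$. It remains to use $\beta\sqrt\ell=\sqrt{\beta\tau}$ and (7). ∎

We now show that the smooth block can supply another factor $\sqrt\ell$, whatever the function $g$ is.

**Theorem 4.2.** *Assume (H) and one of the following conditions:*

(a) *$\nabla f$ is Lipschitz continuous and $A$ is surjective;*

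(b) *$f$ is strongly convex and $\|By\|\ge c\|y\|$ for some $c>0$ and all $y$.*

*Then every solution of (2) satisfies*
$$F(z(t))+|\Phi(z(t))-\Phi(z^*)|+\|Kz(t)-b\|=o\big(1/\tau(t)\big).$$

*Proof.* Write $X\equiv Y$ if $\int\ell\|X-Y\|^2<\infty$, and call $X$ *steady* if $X\equiv\overline X$. By (6), $X\equiv0$ implies $\overline X\equiv0$. Thus the steady functions form a vector space that contains every $X\equiv0$ and is stable under $X\mapsto\overline X$. By (5), $X$ is steady whenever $\dot X\equiv0$. Also, $\theta X\equiv0$ for $X\in L^2$ by (3), and $\epsilon z\equiv0$ by (4).

By (16), $v$ is steady and $q\equiv\hat q$. By (12), $\dot{\hat q}\equiv0$, so $q$ is steady as well.

The expression in parentheses in the definition of $M$ is at least
$$f(x(t))-f(x(s))-\langle\nabla f(x(s)),x(t)-x(s)\rangle+\tfrac12\|r(t)-r(s)\|^2.\tag{17}$$
Suppose that $X$ is bounded and that (17) dominates a fixed positive multiple of $\|X(t)-X(s)\|^2$. Jensen's inequality and $\beta\ge\beta(t_0)$ give $\|(1-e^{-\nu(t-t_0)})X-\overline X\|^2\le CM$. Since $\int\ell M<\infty$, such an $X$ is steady.

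**Case I:** (a) holds. By the standard inequality for convex functions with Lipschitz gradient, the last observation applies to the first component $p_x=\nabla f(x)+A^\top\lambda^*+A^\top r$ of $p$. So $p_x$ is steady. The function $U:=\dot x/\beta$ is steady because $U\equiv\overline{\dot x}/\beta$ and $\frac d{dt}(\overline{\dot x}/\beta)\equiv0$. Hence $\overline{\dot U}\equiv0$ by (5). The first component of (8) reads
$$A^\top\mu=-p_x-\epsilon x-(\gamma+\theta)U-\dot U,$$
so $A^\top\overline\mu$ is steady. On the other hand,
$$\nu(\mu-\overline\mu)\equiv\overline{\dot\mu}=\overline{(1-\delta\theta)q}+\delta\,\overline{\dot q}\equiv q.$$
Averaging once more gives $\nu(\overline\mu-\overline{\overline\mu})\equiv q$. Therefore $A^\top q\equiv0$. Since $A$ is surjective, $A^\top$ is bounded below, and $q\equiv0$.

**Case II:** (b) holds. Now (17) dominates a positive multiple of $\|z(t)-z(s)\|^2$, so $z$ is steady. Therefore $v\equiv\overline v\equiv\nu(z-\overline z)\equiv0$.

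In either case, one of $\int\ell\|v\|^2$ and $\int\ell\|q\|^2$ is finite. By (3) and (10),
$$\frac d{dt}(\ell H)=H-\Big(\gamma+\frac\theta2\Big)\ell\|v\|^2+\Big(1-\frac{\delta\theta}2\Big)\ell\|q\|^2+\frac{\tau\dot\epsilon}2\|z\|^2.$$
If the other integral were infinite, Lemma 2.2 and (4) would give $\ell H\to+\infty$ or $\ell H\to-\infty$. Since $\int1/\ell=\infty$, this would contradict the boundedness of $\int_{t_0}^tH$. Hence $\int\ell S<\infty$, and so $\int\ell|G|<\infty$ by (6), (11) and (16).

Multiply (13) by $\ell^2$ and use $\ell\|v\|\le C(1+\ell^2G)$ on $[t_*,\infty)$. This gives
$$\frac d{dt}(\ell^2G)\le\varphi\,(1+\ell^2G)$$
with an integrable function $\varphi\ge0$. Thus $\ell^2G$ converges, and its limit is zero because $\ell G$ is integrable. Consequently $\ell\sqrt S\to0$. Lemma 4.1 with $h=\ell$, the identity $\beta\ell=\tau$ and (7) complete the proof. ∎

## 5 Optimality of the Convergence Rates

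We first record a consequence of (16). Divide the first equation of (8) by $\beta$, pair it with a fixed vector $\xi$, and integrate over $[t,t+1]$. On this interval $\mu-w(t)=\mathcal O(\ell(t)^{-1/2})$, and $\dot v/\beta=\frac d{dt}(v/\beta)+\theta v/\beta$. Using also (4), we obtain
$$\Big|\langle w(t),K\xi\rangle+\int_t^{t+1}\langle p,\xi\rangle\Big|\le\frac{C\|K\xi\|}{\sqrt{\ell(t)}}+\frac{C\|\xi\|}{\sqrt{\beta(t)\tau(t)}},\tag{18}$$
with a constant that is uniform in the same sense as in (16).

**Theorem 5.1.** *Assume (H). Let the spaces be finite-dimensional, let $K$ be surjective, and let $f$ be strongly convex with Lipschitz gradient. Suppose that $A$ is not surjective and $B$ is not injective. Fix the initial data and a positive function $\psi$ with $\psi(t)\to0$. Then, for every $g$ in a dense $G_\delta$ subset of $\mathcal G$, every solution of (2) satisfies*
$$\limsup_{t\to\infty}\frac{\sqrt{\beta\tau}}\psi\,\|Kz(t)-b\|=\limsup_{t\to\infty}\frac{\sqrt{\beta\tau}}\psi\,|\Phi(z(t))-\Phi(z^*)|=\infty.$$

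The idea is to add to $g$ a shallow kink that meets the feasible set at a very small angle $a$. The kink confines the trajectory and dissipates little energy. One primal coordinate and one dual coordinate then rotate with a constraint violation of order $a$, until $a^2\beta\tau$ is of order one.

*Proof.* For $N\in\mathbb N$, let $\mathcal U_N$ consist of those $g\in\mathcal G$ for which, along every solution, each of the two errors exceeds $N\psi/\sqrt{\beta\tau}$ at some time $t\ge t_0+N$. By Theorem 3.1, the complement of $\mathcal U_N$ is closed. By Baire's theorem, it suffices to show that $\mathcal U_N$ meets every nonempty open set $\mathcal V\subset\mathcal G$.

Choose unit vectors $u\in\ker A^\top$ and $e\in\ker B$, and identify $e$ with $(0,e)\in\ker K$. Let $d\in(\ker K)^\perp$ satisfy $Kd=u$.

**Step 1: A smooth problem with a segment of solutions.** Take $g\in\mathcal V$ and a saddle point $(z^*,\lambda^*)$ for it. Subtracting $s\langle u,By\rangle$ from $g$ replaces $\lambda^*$ by $\lambda^*+su$. We may therefore assume that $\langle\lambda^*,u\rangle\ne0$.

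The affine function $l(y)=g(y^*)-\langle B^\top\lambda^*,y-y^*\rangle$ satisfies $l\le g$. For $s>0$, let $h_s$ be the Moreau envelope of index $s$ of $(g-l-s)_+$. It is convex and nonnegative, has a Lipschitz gradient, and vanishes near $y^*$. Let $P$ be the orthogonal projection of $\mathcal Y$ onto $e^\perp$. For small $s$,
$$g_1:=l+h_s+s\|P(\cdot-y^*)\|^2\in\mathcal V.$$
The pair $(z^*,\lambda^*)$ is a saddle point for $g_1$, with gap function
$$F_1(z)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle+h_s(y)+s\|P(y-y^*)\|^2+\tfrac12\|Kz-b\|^2.$$
This function is nonnegative and has a Lipschitz gradient. Hence there are $R,C>0$ such that
$$\|\nabla F_1(z)\|^2+\operatorname{dist}(z,z^*+\mathbb Re)^2\le CF_1(z)\quad\text{for all }z,\tag{19}$$
$$\langle\nabla F_1(z),e\rangle=0\quad\text{if }\|z-z^*\|\le3R.\tag{20}$$

The solution for $g_1$ is unique. Along it, $v,q,\beta F_1$ and $\nabla F_1(z)$ tend to zero by (16) and (19). Then $w\to0$ by (18) and the surjectivity of $K$. Let $z_\infty$ be a cluster point of $z(t)$. The pair $(z_\infty,\lambda^*)$ is a saddle point, and the energy $E_\infty$ centered at it satisfies $\liminf E_\infty=0$. Choose $t_1$ with
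$$E_\infty(t_1)+\frac{\|z_\infty\|^2}{2\delta}\int_{t_1}^\infty\beta\epsilon<\frac{\gamma\delta-1}{2\delta^2}\Big(\frac R4\Big)^2.\tag{21}$$
Finally, choose $z_c\in\{z^*+Re,\ z^*-Re\}$ with $|\langle e,z_\infty-z_c\rangle|\ge R$. By (20), $F_1(z_c)=0$.

**Step 2: Adding the kink.** For $a\in[0,1]$ and $\rho>0$, put
$$\sigma_a(z)=\langle u,Kz-b\rangle-a\langle e,z-z_c\rangle,\qquad g_{\rho,a}=g_1+\rho|\sigma_a|.$$
Since $A^\top u=0$, the function $\sigma_a$ depends on $y$ only. The pair $(z_c,\lambda^*)$ is a saddle point for $g_{\rho,a}$, with gap function $F=F_1+\rho|\sigma_a|$. When $a=0$, so is $(z_\infty,\lambda^*)$.

By Theorem 3.1 and uniqueness for $g_1$, we can fix $\rho$ so small that $g_{\rho,0}\in\mathcal V$ and (21) holds for every solution for $g_{\rho,0}$. By (9), all these solutions satisfy $\|z-z_\infty\|\le R/4$ on $[t_1,\infty)$.

From now on, consider an arbitrary solution for $g_{\rho,a}$ with $a>0$, and center $E$ at $(z_c,\lambda^*)$. Put
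$$X=\langle e,z-z_c\rangle,\qquad W=\langle u,w\rangle,\qquad k=a\beta.$$
Applying Theorem 3.1 again shows that, for every $t'>t_1$,
$$|X|\ge R/2\ \text{ on }[t_1,t']\quad\text{for all sufficiently small }a.\tag{22}$$
We will fix a small number $\eta>0$ and then let $a\to0$. Constants $C$ are independent of $\eta$, of $a$ and of the solution. Terms $o(1)$ tend to zero as $a\to0$ with $\eta$ fixed, uniformly over the solutions.

**Step 3: Reduction to two coordinates.** The subgradient has the form $p=\nabla F_1(z)+\rho\,\varsigma(t)(K^\top u-ae)$ with $|\varsigma|\le1$. If $u'\perp u$ and $\xi\in(\ker K)^\perp$ solves $K\xi=u'$, then $\xi\perp K^\top u-ae$. The energies $E(t_0)$ are bounded in $a$. Thus (16), (18) and (19) give
$$v,\ \ q,\ \ \beta F,\ \ \nabla F_1(z),\ \ z-z_c-Xe,\ \ w-Wu\ \longrightarrow\ 0\quad\text{as }t\to\infty,\tag{23}$$
uniformly in $a$ and in the solution.

The vector $\xi_a:=e+ad$ is also orthogonal to $K^\top u-ae$, and $K\xi_a=au$. By (20),
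$$\langle p,\xi_a\rangle=a\langle\nabla F_1(z),d\rangle\quad\text{whenever }\|z-z_c\|\le2R.\tag{24}$$

Let $\Lambda$ be large, and define $T_1$ by $a\sqrt{\beta(T_1)\tau(T_1)}=\Lambda$. Then $T_1\to\infty$ as $a\to0$. For $t\ge T_1$, (16) gives
$$a|X|\le\|r\|+F/\rho\le Ca/\Lambda.$$
By (23), identity (24) therefore applies for $t\ge T_1$. Using (18) with $\xi=\xi_a$ and dividing by $a$, we get $|W(T_1)|\le C/\Lambda+o(1)$.

Let $\eta<\sqrt\gamma R/2$, and choose $\Lambda=\Lambda(\eta)$ so that $\gamma X^2+W^2<\eta^2$ at $T_1$ for small $a$. By (22), there is a first time $t_2\in(t_1,T_1)$ at which $\gamma X^2+W^2=\eta^2$, and $t_2\to\infty$ as $a\to0$. By (23) and (4), $E(t_2)\le C\eta^2+o(1)$. Integrating (9) from $t_2$, we obtain for small $a$
$$\sup_{t\ge t_2}\|z-z_c\|^2+\int_{t_2}^\infty\big(\beta F+\|v\|^2\big)\le C\eta^2.\tag{25}$$
In particular, (24) holds on $[t_2,\infty)$ if $\eta$ is small.

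Define $T$ by $\int_{t_2}^Tk^2=\eta^2$. We have $k(t_2)^2\le\Lambda^2/\ell(t_2)$, and $\dot k\le k/\ell(t_2)$ on $[t_2,\infty)$. Hence
$$k(T)^2\le(\Lambda^2+2\eta^2)/\ell(t_2)=o(1).\tag{26}$$

**Step 4: The rotation.** Put $Y=\langle\xi_a,z-z_c+v/\gamma\rangle$, so that $|Y-X|\le C(a\eta+\|v\|)$ on $[t_2,\infty)$. From (8), (24) and $\langle u,q\rangle=kX+\beta\sigma_a$, we get
$$\gamma\dot Y=-kW-\delta k(kX+\beta\sigma_a)-k\langle\nabla F_1(z),d\rangle-\beta\epsilon\langle\xi_a,z\rangle,$$
$$\dot W=kY+k(X-Y)-\delta\dot kX+(1-\delta\theta)\beta\sigma_a.$$
Let $\zeta=\sqrt\gamma\,Y+iW$. Since $a\le k/\beta(t_0)$, on $[t_2,T]$ we have
$$\Big|\dot\zeta-\frac{ik}{\sqrt\gamma}\zeta\Big|\le C\big(\eta k^2+k\|v\|+k\|\nabla F_1(z)\|+\beta|\sigma_a|+\dot k+\beta\epsilon\big).$$
By (19), (25), (26) and the Cauchy–Schwarz inequality, the right-hand side has integral at most $C\eta^2+o(1)$ over $[t_2,T]$. Also, $|\zeta(t_2)|=\eta+o(1)$. Thus, for small $\eta$ and then small $a$,
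$$|\zeta(t)-e^{i\phi(t)}\zeta(t_2)|\le\eta/4\ \text{ on }[t_2,T],\qquad\phi(t):=\frac1{\sqrt\gamma}\int_{t_2}^tk.$$

By (26), $\phi(T)\ge\eta^2/(\sqrt\gamma\,k(T))\to\infty$. So there is an interval $J=[T',T]\subset[t_2,T]$ over which $\phi$ increases by $2\pi$. It contains times $s_1<s_2$ with $|W(s_2)-W(s_1)|\ge\eta$. Moreover,
$$\int_J\beta=\frac{2\pi\sqrt\gamma}a,\qquad a^2\beta\tau\ge\int_{t_2}^{T'}k^2\ge\eta^2-2\pi\sqrt\gamma\,k(T)\ge\frac{\eta^2}4\quad\text{on }J.\tag{27}$$

Since $\dot w=(1-\delta\theta)\beta r$, we have $\int_J\beta\|r\|\ge\eta$. Next, multiply (7) by $(1-\delta\theta)\beta$ and integrate over $[s_1,s_2]$. By (23) and (25),
$$\int_J\beta\,|\Phi(z)-\Phi(z_c)|\ge|\langle\lambda^*,w(s_2)-w(s_1)\rangle|-C\eta^2\ge|\langle\lambda^*,u\rangle|\,\eta-C\eta^2-o(1).$$
Fix $\eta$ so small that all the earlier requirements hold and the last expression is at least $|\langle\lambda^*,u\rangle|\eta/2$ for small $a$.

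By (27), each of the two errors is at least $c/\sqrt{\beta\tau}$ at some point of $J$, where $c>0$ is independent of $a$ and of the solution. Since $t_2\to\infty$, we have $N\psi<c$ on $J$ for small $a$. Hence $g_{\rho,a}\in\mathcal U_N\cap\mathcal V$ for small $a$. ∎

**Corollary 5.1.** *Assume (H) and the setting of Section 3. The following are equivalent:*

(i) *$A$ is surjective or $B$ is injective.*

(ii) *For every $g\in\mathcal G$, every solution satisfies $\|Kz(t)-b\|=o(1/\tau)$.*

(iii) *There is a positive function $\psi\to0$ such that, for every $g\in\mathcal G$, every solution satisfies $\|Kz(t)-b\|=\mathcal O(\psi/\sqrt{\beta\tau})$.*

*The same equivalence holds for the objective function error.*

*Proof.* Theorem 4.2 gives (i)⇒(ii). The choice $\psi=\ell^{-1/2}$ gives (ii)⇒(iii). Theorems 3.1 and 5.1 give (iii)⇒(i). ∎

*Remark 5.1.* For matrices of full rank, condition (i) fails exactly when $\dim\mathcal X<\dim\mathcal Z<\dim\mathcal Y$. The smallest case is the minimization of $g(y_1,y_2)$ subject to $y_2=0$. The $l_1$-$l_2$ example in [16] has Gaussian matrices and two blocks of equal size, so it satisfies (i) almost surely.

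*Remark 5.2.* The function $g$ in Theorem 5.1 can be taken continuously differentiable, by the category argument familiar from convex bodies [12]. Indeed, consider the set of $g\in\mathcal G$ with $\operatorname{diam}\partial g(y)\ge1/N$ for some $\|y\|\le N$. It is closed, and it is nowhere dense because Moreau envelopes are dense.

Theorem 5.1 does not cover the gap. Since $\int\beta F<\infty$, the gap can reach the size $1/\sqrt{\beta\tau}$ only in rare bursts. We produce such bursts by bringing a continuum of rotations into phase at prescribed times.

**Theorem 5.2.** *Assume (H). Let $\mathcal X=\{0\}$, $f=0$, $\mathcal Y=\mathcal Z=L^2(0,1)$, $(By)(s)=sy(s)$ and $b=0$. For every positive function $\psi\to0$, there are a convex function $g$ with Lipschitz gradient and with $(0,0)\in\Omega$, a solution of (2), and times $T_n\to\infty$ such that*
$$\frac{\sqrt{\beta(T_n)\tau(T_n)}}{\psi(T_n)}\min\big\{F(y(T_n)),\ \Phi(y(T_n))-\Phi(0),\ \|By(T_n)\|\big\}\to\infty.$$

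*Proof.* **Step 1: One burst.** Let $\eta\in(0,1)$ be small, and choose $t_1$ with $\int_{t_1}^\infty\beta\epsilon\le\eta$. For large $T>t_1$, put
$$a=\frac\eta{\sqrt{\beta(T)\tau(T)}}<\frac12,\qquad k=a\beta,\qquad\phi(t)=\frac{\tau(t)-\tau(T)}{\sqrt\gamma}.$$
Then $\int_{t_1}^Tk^2\le\eta^2$ and $k(T)\le\eta/\sqrt\delta$. We work in $L^2(a,2a)$, with
$$e=a^{-1/2}\mathbf 1_{(a,2a)},\qquad g(y)=\frac{\eta a}2\Big(\langle e,y\rangle-\frac12\Big)_+^2.$$
Let $\zeta=\sqrt\gamma\,(y+v/\gamma)+iw$, and prescribe $v(t_1)=0$ and $\zeta(t_1)=\sqrt\gamma\exp(i\phi(t_1)B)e$. In this proof, constants are independent of $\eta$, $t_1$ and $T$.

We have $E(t_1)\le C$. By (9), $\|y\|+\|\mu\|\le C$ for $t\ge t_1$, and $\int_{t_1}^\infty\|v\|^2\le C$. Then (8) gives $\|\dot v+\gamma v\|\le C(k+\beta\epsilon)$, and hence $\|v\|\le C\eta$ on $[t_1,T]$. Written out, (8) is
$$\dot v+\gamma v=-\beta\big(Bw+(1+\delta\beta)B^2y+\epsilon y+\nabla g(y)\big),\qquad\dot w=(\beta-\delta\dot\beta)By.$$
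Therefore,
$$\|\dot\zeta-i\dot\phi B\zeta\|\le C\big(k^2+k\|v\|+\dot k+\beta\epsilon+\beta\|\nabla g(y)\|\big).$$
The operators $\exp(i\phi B)$ are unitary, so integration gives, on $[t_1,T]$,
$$\Big|\langle e,y(t)\rangle-\int_1^2\cos\big(sa\phi(t)\big)\,ds\Big|\le C\eta+C\int_{t_1}^t\beta\|\nabla g(y)\|.\tag{28}$$

On the initial interval where $a|\phi|\ge8$, which may be empty, the cosine integral is at most $1/4$. The gradient of $g$ vanishes while $\langle e,y\rangle\le1/2$. If $C\eta<1/4$, then (28) and continuity show that it vanishes throughout this interval.

On the rest of $[t_1,T]$, the integral of $a\beta$ is at most $8\sqrt\gamma$, and $\|\nabla g(y)\|\le C\eta a$. Thus (28) gives $\langle e,y(T)\rangle\ge1-C\eta\ge3/4$, once $\eta$ is fixed small enough. Consequently,
$$g(y(T))\ge\eta a/32,\qquad\|By(T)\|\ge3a/4.\tag{29}$$

**Step 2: Infinitely many bursts.** Choose $T_n\to\infty$ so fast that the corresponding intervals $(a_n,2a_n)$ are disjoint and $\psi(T_n)\le4^{-n}/n$. With the corresponding vectors $e_n$, define
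$$g(y)=\sum_{n\ge1}\frac{\eta a_n}2\big(\langle e_n,y\rangle-2^{-n-1}\big)_+^2.$$
This function is convex and nonnegative, vanishes at $0$, and has a Lipschitz gradient.

At time $t_1$, prescribe on the $n$th interval $2^{-n}$ times the data of Step 1, and prescribe zero elsewhere. These data are square summable. Solve (2) forward and backward in time to obtain a solution on $[t_0,\infty)$. The system decouples, and its $n$th block is $2^{-n}$ times the solution of Step 1. Since $F\ge\Phi-\Phi(0)=g$, (29) shows that all three errors at $T_n$ are at least $4^{-n}\eta^2/\big(32\sqrt{\beta(T_n)\tau(T_n)}\big)$. ∎

*Remark 5.3.* This example satisfies the smoothness assumptions of [16, Theorem 4.1]. Under (H), Theorems 4.1 and 5.2 therefore give the optimal Hilbert space rates for the gap, the objective function error and the feasibility measure in both the smooth and the nonsmooth settings of [16].

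## 6 Conclusions

Under (H), the optimal general rate for the inclusion (2) is $o(1/\sqrt{\beta\tau})$, whose order is the geometric mean of $1/\beta$ and $1/\tau$. In the finite-dimensional setting of Section 3, a rank condition on $A$ and $B$ decides whether this rate can be improved for the feasibility measure and the objective function error. If the condition holds, the rate is $o(1/\tau)$ for every $g$. If it fails, any prescribed improvement fails for generic $g$.

Two questions remain open. Our lower bound for the gap uses infinitely many dimensions, and we do not know the optimal gap rate in a fixed dimension when the rank condition fails. We also do not know the optimal rate when $\dot\beta/\beta$ oscillates.

## References

1. Attouch, H., Chbani, Z., Fadili, J., Riahi, H.: Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics. J. Optim. Theory Appl. **193**: 704–736 (2022)
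2. Boţ, R.I., Nguyen, D.K.: Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping. J. Differ. Equ. **303**: 369–406 (2021)
3. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
4. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, 115–163. Springer (2016)
5. Davis, D., Yin, W.: Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math. Oper. Res. **42**: 783–805 (2017)
6. Deng, W., Yin, W.: On the global and linear convergence of the generalized alternating direction method of multipliers. J. Sci. Comput. **66**: 889–916 (2016)
7. He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**: 567–577 (2015)
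8. He, X., Hu, R., Fang, Y.P.: Convergence rates of inertial primal-dual dynamical methods for separable convex optimization problems. SIAM J. Control Optim. **59**: 3278–3301 (2021)
9. He, X., Hu, R., Fang, Y.P.: Fast primal-dual algorithm via dynamical system for a linearly constrained convex optimization problem. Automatica **146**: 110547 (2022)
10. He, X., Hu, R., Fang, Y.P.: "Second-order primal" + "first-order dual" dynamical systems with time scaling for linear equality constrained convex optimization problems. IEEE Trans. Autom. Control **67**: 4377–4383 (2022)
11. He, X., Huang, N.J., Xiao, Y.B., Fang, Y.P.: Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption. arXiv:2605.18236 (2026)
12. Klee, V.: Some new results on smoothness and rotundity in normed linear spaces. Math. Ann. **139**: 51–63 (1959)
13. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**: 57–95 (2016)
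14. Li, G.H., Zhao, H.Y., Sun, X.: Convergence analysis of accelerated algorithms via a mixed-order dynamical system for separable nonsmooth convex optimization. arXiv:2603.23046 (2026)
15. Li, H.L., Xiao, Y.B.: Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420 (2026)
16. Sun, X., Zheng, L., Teo, K.L.: Tikhonov regularization of second-order plus first-order primal-dual dynamical systems for separable convex optimization. arXiv:2408.06884 (2024)
17. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**: 89–108 (1968)
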